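# Testing Threshold Calibration: Minimax Sample Complexity for Smooth Residuals and Arbitrary Predictions

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier is *threshold calibrated* if its predicted probabilities of size at least $a$ are jointly correct. Lopotenco and Dobriban proposed this notion for problems with many classes $K$, and asked for tests whose complexity is governed by $J=\lfloor 1/a\rfloor$ instead of $K$. We determine the minimax sample complexity of detecting a small $\ell_2$ calibration error $\varepsilon$. We assume that the residual is $s$-Hölder, and assume nothing about the distribution of the predictions. For fixed $a$ and $s$, our bounds match jointly in $K\ge 2/a$, in $\varepsilon$, and in the amount of unlabeled data, apart from a power of $\log(1/\varepsilon)$ at two values of $s$.

For fixed small $\varepsilon$, testing takes $\Theta(K^{2J/3})$ labeled examples. Unlimited unlabeled data lowers this only to $\Theta(K^{J/2})$. If the tester chooses which examples to label, a label budget independent of $K$ suffices exactly when the pool has size $\Omega(K^J)$. The theory also covers top-$k$ and full calibration. For full calibration with $K$ fixed, the known optimal rate for bounded densities extends to arbitrary distributions if and only if $K-1\le 4s$.

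## 1 Motivation

Decisions based on a classifier often use only its large predicted probabilities. Threshold calibration [1] asks that these be correct, conditionally on which classes are large and on their predicted values. At most $\lfloor 1/a\rfloor$ probabilities can reach $a$, so one may hope that this property is easy to check however many classes there are.

Lopotenco and Dobriban [1] proved that a binned estimator of the error is consistent for fixed $K$. They left open hypothesis testing, and a general theory of selection rules with complexity determined by the number of selected coordinates. We settle the testing problem for all regular selection rules, up to the logarithmic exception stated above.

The number of selected coordinates does not determine the cost. A second obstacle is that a classifier can make a few calibrated predictions often and many miscalibrated predictions rarely. The former then conceal the latter. This effect interacts with smoothness, and the hardest alternative may live at the coarsest scale, the finest scale, or a scale in between.

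### 1.1 Why existing results do not settle the question

**Optimal calibration tests assume a regular distribution.** T-Cal [2] attains the minimax separation $n^{-2s/(4s+K-1)}$ for full calibration, the classical rate of nonparametric testing [3]. It assumes fixed $K$ and a prediction density bounded above and below. Sun et al. [4] give asymptotic confidence intervals for the calibration error of the top $k$ probabilities. Gopalan, Hu and Rothblum [5] prove an exponential lower bound for testing full calibration by a collision argument. None of these gives matching bounds in $K$ and $\varepsilon$ for arbitrary distributions. The boundary $d=4s$ that appears below also arises, with different rates, in specification testing for regression [6].

**Discrete distribution testing has no smoothness.** The exponent $2/3$ is familiar from two-sample testing [7, 8], including with unequal samples [9] and in earth mover's distance [10]. Two-sample testing on $N$ points at Hellinger distance $\varepsilon$ costs $\min\{N^{3/4}\varepsilon^{-2},N^{2/3}\varepsilon^{-8/3}\}$ [11, 12]. This is essentially the zero-dimensional, fully labeled case of our result. Our lower bound adapts the heavy-and-light construction from this literature. Our test borrows from [11] the idea of using part of the sample to downweight frequent points.

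**Regularized kernel tests do not separate scales.** Kernel U-statistics for calibration appear in [13], and covariance regularization in [14, 15]. Our main new tool is a decomposition of a regularized kernel into differences of nested ridge kernels. Each difference has noise controlled by its own rank, under every distribution. The proof extends the leave-one-out analysis of ridge regression, as in [16], to two held-out points.

## 2 Calibration for selectors

Let $Z\in\Delta_{K-1}$ be a prediction and $Y\in\{e_1,\dots,e_K\}$ its label, with joint law $P$. A *selector* is a Borel map $\sigma$ from $\Delta_{K-1}$ to subsets of $[K]$. Write $S=\sigma(Z)$ and call $W=(S,[Z]_S)$ the *report*. Let $U\in\mathbb R^K$ equal $Y-Z$ on $S$ and zero elsewhere, so that $\|U\|^2\le2$. The residual and the calibration error are
$$r(W)=\mathbb E[U\mid W],\qquad \|r\|_P=\big(\mathbb E\|r(W)\|^2\big)^{1/2}.$$
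For the threshold selector $T_a(z)=\{k:[z]_k\ge a\}$, this is the threshold ECE of [1].

For a nonempty $S$ in the range of $\sigma$, let $\mathcal D_S=\{[z]_S:\sigma(z)=S\}$, and let $d_S$ be the dimension of its affine hull. Fix $d_S$ coordinates that parametrize this hull, and use them to view $\mathcal D_S$ as a subset of $[0,1]^{d_S}$. Let $N_d$ be the number of sets $S$ with $d_S=d$, and let $N=\sum_dN_d$.

**Definition 1 (Regular selector).** *A selector is $(J,\kappa)$-regular if $N\ge1$, it selects at most $J$ classes, and the following holds. Each $\mathcal D_S$ contains a cube of side $\kappa$ (a point if $d_S=0$), at every point of which some selected probability lies in $[\kappa,1-\kappa]$.*

The standard selectors are regular.

- **Threshold.** Let $a\in(0,1)$, $K\ge2/a$ and $J=\lfloor1/a\rfloor$. Spreading the unselected mass evenly shows that $\mathcal D_S=\{x:x_k\ge a,\ \sum_k x_k\le1\}$. So $\kappa$ depends only on $a$. We have $N_d=\binom Kd$ for $1\le d<1/a$. If $1/a$ is an integer, the sets of size $J$ have $d_S=0$, and $N_0=\binom KJ$.
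- **Top-$k$**, for $k<K$. Here $\mathcal D_S\supset(\frac1{k+1},\frac1k)^k$, so $\kappa$ depends only on $k$, and $N=N_k=\binom Kk$. The case $k=1$ is top-label calibration [17].
- **Full calibration.** Here $N=N_{K-1}=1$, while $J$ and $\kappa$ depend on $K$.

## 3 Testing for miscalibration

### 3.1 The testing problem

We observe $m$ i.i.d. predictions and the labels of the first $n\le m$. The usual setting is $m=n$. Fix $s,R>0$ and put $\ell=\lceil s\rceil-1$.

**Assumption 3.1.** *For each $S$, each coordinate of $x\mapsto r(S,x)$ has a version on $[0,1]^{d_S}$ whose derivatives of orders $0,\dots,\ell$ are bounded by $R$, and whose derivatives of order $\ell$ are $(s-\ell)$-Hölder with constant $R$.*

The law of $Z$ is unrestricted. A test *detects $\varepsilon$* if it rejects with probability at most $1/4$ whenever $\|r\|_P=0$, and with probability at least $3/4$ whenever Assumption 3.1 holds and $\|r\|_P\ge\varepsilon$.

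### 3.2 A multiscale ridge test

The test uses maps $\phi_0,\dots,\phi_L$ from reports to $\mathbb R^{M_0},\dots,\mathbb R^{M_L}$, where $1\le M_0\le\dots\le M_L$, and budgets $B_j>0$. We require that $\|\phi_j(w)\|\le1$, and that the coordinate functions of $\phi_j$ lie in the span of those of $\phi_{j+1}$. Call $r$ *$\varepsilon$-approximable* if there are matrices $\Theta_j\in\mathbb R^{M_j\times K}$ with
$$\|\Theta_j\|_F^2\le B_j,\qquad\Big\|r-\sum_j\Theta_j^\top\phi_j\Big\|_P\le\varepsilon/2. \tag{1}$$
Under Assumption 3.1 we will use piecewise polynomials on dyadic cubes. Define
$$D_j=M_j\wedge m,\qquad b_j=\lceil\log_2D_j\rceil,\qquad f_j=B_j\sqrt{D_j},$$
$$F=\sum_jf_j^{1/4},\qquad\lambda_j=\frac{f_j^{1/4}}{2F}+\frac{\mathbf 1\{j=L\}}2 .$$
The weights $\lambda_j$ sum to one.

**Algorithm 1** (Multiscale ridge test)

1. Hold out a set $\mathcal I$ of $n'=\lfloor n/2\rfloor$ labeled points. Let $\mathcal J$ index all other points.
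2. For $0\le b\le b_L$, let $\Phi_b$ stack the vectors $\sqrt{\lambda_j}\phi_j$ with $b_j\ge b$. Put
$$A_b=I+\sum_{i\in\mathcal J}\Phi_b(W_i)\Phi_b(W_i)^\top,\qquad c_b(w,w')=\Phi_b(w)^\top A_b^{-1}\Phi_b(w').$$
3. With $c_{b_L+1}=0$ and $q_b=c_b-c_{b+1}$, compute
$$\widehat\mu_b=\frac1{n'(n'-1)}\sum_{i\ne l\in\mathcal I}q_b(W_i,W_l)\,U_i^\top U_l .$$
4. Reject if $\widehat\mu_b>\tau_b/m$ for some $b$, where
$$\tau_b=\frac{C_0}n\min_{j:\,b_j\ge b}\frac{2^{(b+b_j)/4}}{\lambda_j}.$$

**Proposition 1.** *There are universal constants $C_0,C$ for which the following holds. Let $0<\varepsilon\le1$ and*
$$m\ge n\ge C\Big(\frac{\sqrt{M_L}}{\varepsilon^2}+\frac{F^4}{m\varepsilon^4}\Big). \tag{2}$$
*If $\|r\|_P=0$, Algorithm 1 rejects with probability at most $1/4$. If $\|r\|_P\ge\varepsilon$ and $r$ is $\varepsilon$-approximable, it rejects with probability at least $3/4$.*

### 3.3 The minimax sample complexity

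Up to constants, the number of separate bumps of height $\delta$ that a smooth residual can have is
$$M(\delta)=\sum_dN_d\,\delta^{-d/s}.$$
Define
$$\Psi_1=\frac{\sqrt{M(\varepsilon)}}{\varepsilon^2},\qquad
\Psi_2=\sup_{\varepsilon\le\delta\le1}\frac{\delta^2M(\delta)\sqrt{M(\delta)\wedge m}}{m\,\varepsilon^4}.$$
Call $d$ *dominant* if $N_d>N_{d'}$ for all $d'>d$. Let $\Lambda=\log^4(1/\varepsilon)$ if some dominant $d$ has $d/s\in\{4/3,2\}$, and let $\Lambda=1$ otherwise.

**Theorem 1 (Minimax sample complexity).** *There are $c,C,\varepsilon_0>0$, depending only on $J,\kappa,s,R$, such that the following holds for every $K$, every $(J,\kappa)$-regular selector, all $\varepsilon\le\varepsilon_0$, and all $m\ge n\ge1$.*

1. *If $n\ge C(\Psi_1+\Lambda\Psi_2)$, then Algorithm 1 with piecewise polynomial features detects $\varepsilon$.*
2. *If $n\le c(\Psi_1+\Psi_2)$, then no test detects $\varepsilon$.*

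The term $\Psi_1$ is the classical cost. The term $\Psi_2$ is the cost of not knowing the distribution of the predictions, and it vanishes as $m\to\infty$.

## 4 Proof sketch of Theorem 1

Complete proofs are in the supplementary materials.

**Noise at each scale.** Passing from $c_{b+1}$ to $c_b$ changes the ridge hat matrix by a positive semidefinite contraction of rank at most $2^b$. Exchangeability turns this into $\mathbb E\,q_b(W,W')^2\lesssim2^b/m^2$. No concentration of the sample covariance is needed.

**Signal at some scale.** The conditional means of the $\widehat\mu_b$ are the squared lengths of orthogonal components of one vector. A Cauchy–Schwarz inequality for component $b$ involves only the budgets $B_j$ with $b_j\ge b$. So a large coarse-scale budget is never multiplied by fine-scale noise.

**Lower bound.** We place predictions at about $M(\delta)$ sites. Most sites are rare and have a residual of size $\delta$ with a random sign. A few are calibrated decoys of mass about $1/m$. Only sites with two or more labels carry information, and when the other sites are rare enough, such a site is probably a decoy. Optimizing over $\delta$ gives $\Psi_1+\Psi_2$.

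## 5 Consequences: the cost of many classes

Let $n^*(\varepsilon)$ be the least $n$ at which some test detects $\varepsilon$ with $m=n$. Define
$$\mathfrak n(N,\beta)=N^{1/2}\varepsilon^{-2-\beta/2}+h(N,\beta),$$
where $h$ is as follows.

| Range | $h(N,\beta)$ |
|---|---|
| $0\le\beta\le4/3$ | $\min\{N^{3/4}\varepsilon^{-2},\ N^{2/3}\varepsilon^{-8/3}\}$ |
| $4/3\le\beta\le2$ | $\min\{(N\varepsilon^{-2\beta})^{4/(4+\beta)},\ N^{2/3}\varepsilon^{-8/3}\}$ |
| $\beta\ge2$ | $N^{2/3}\varepsilon^{-(4+2\beta)/3}$ |

**Corollary 1 (Threshold calibration).** *Let $K\ge2/a$, $J=\lfloor1/a\rfloor$ and $\varepsilon\le\varepsilon_0$. Up to constants depending on $a,s,R$,*
$$n^*(\varepsilon)\asymp\begin{cases}\mathfrak n(K^J,J/s),&1/a\notin\mathbb N,\\ \mathfrak n(K^J,0)+\mathfrak n(K^{J-1},(J-1)/s),&1/a\in\mathbb N.\end{cases}$$
*The one exception is that, in the upper bound, a term $h(\cdot,\beta)$ with $\beta\in\{4/3,2\}$ is multiplied by $\log^4(1/\varepsilon)$.*

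**Corollary 2 (Full calibration).** *Fix $K$, $R$ and any $s>0$, and let $d=K-1$. As $\varepsilon\to0$,*
$$n^*(\varepsilon)\asymp\varepsilon^{-(4s+d)/(2s)}+\varepsilon^{-(4s+2d)/(3s)}.$$

Thus the separation $n^{-2s/(4s+d)}$ of [2] needs no density assumption when $d\le4s$. When $d>4s$ it is unattainable, and the minimax separation is $n^{-3s/(4s+2d)}$.

The dependence on $K$ is clearest at fixed accuracy. Here we also allow a tester who inspects the $m$ predictions and then requests at most $n$ of their labels, adaptively.

**Theorem 2 (Fixed accuracy).** *Fix $J,\kappa,s,R$ and $\varepsilon\le\varepsilon_0$. There are $c,C>0$ such that, for every $(J,\kappa)$-regular selector and all $m\ge n\ge1$, some test detects $\varepsilon$ if $n\ge CQ$ and none does if $n\le cQ$, where $Q$ is as follows.*

| Labels | $Q$ | Order of $Q$ for $T_a$, $K\ge2/a$ |
|---|---|---|
| All points labeled ($m=n$) | $N^{2/3}$ | $K^{2J/3}$ |
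| First $n$ of $m$ | $\sqrt N+N/\sqrt m$ | $K^{J/2}+K^J/\sqrt m$ |
| Any $n$ of $m$, chosen adaptively | $1+(N/m)^2$ | $1+K^{2J}/m^2$ |

For the thresholds $a=0.3$ and $a=0.1$ mentioned in [1], the fully labeled costs are $\Theta(K^2)$ and $\Theta(K^{20/3})$.

## 6 Discussion

The effective dimension $\lfloor1/a\rfloor$ controls the exponent of $\varepsilon$, as anticipated in [1]. It also controls an unavoidable exponent of $K$. This does not conflict with consistency at fixed $K$, but it limits what a validation sample can certify when $K$ is large. Theorem 2 gives a remedy when predictions are cheap and labels are expensive: collect many predictions and label pairs with nearly equal reports.

Three questions remain. We have not determined the logarithmic factor at $d/s\in\{4/3,2\}$. Our test is tuned using $s$, $R$ and $\varepsilon$, so the price of adaptation is open. Finally, optimal confidence intervals for a nonzero error would require tolerant testing, which we do not address.

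---

# Supplementary Materials

## 1 Proof of Proposition 1

Constants in this section are universal. By (2) we may assume $n\ge4$. Then $n'\ge\max\{2,n/3\}$ and $m/2\le|\mathcal J|\le m-2$. Let $\mathcal W=(W_i)_{i\in\mathcal J}$.

**An orthogonal decomposition.** Write $\Phi=\Phi_0$ and $A=A_0$. Let $E_b$ be the coordinate subspace occupied by $\Phi_b$. Let $\Pi_b$ be the orthogonal projection onto $A^{1/2}E_b$. These projections decrease from $\Pi_0=I$ to $\Pi_{b_L+1}=0$.

The matrix $A_b$ is the principal submatrix of $A$ on $E_b$. Hence $A_b^{-1}$, padded with zeros, equals $A^{-1/2}\Pi_bA^{-1/2}$, and
$$q_b(w,w')=\Phi(w)^\top A^{-1/2}(\Pi_b-\Pi_{b+1})A^{-1/2}\Phi(w').$$
In particular, $q_b$ is a positive semidefinite kernel. With $\nu=\mathbb E[\Phi(W)r(W)^\top]$,
$$\mu_b:=\mathbb E[\widehat\mu_b\mid\mathcal W]=\|(\Pi_b-\Pi_{b+1})A^{-1/2}\nu\|_F^2. \tag{3}$$
Write $\|q_b\|^2=\mathbb E[q_b(W,W')^2\mid\mathcal W]$, where $W,W'$ are fresh independent reports.

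**Lemma 1.** *Under every $P$, we have $\mathbb E\|q_b\|^2\le C2^b/m^2$.*

*Proof.* Add two fresh reports, indexed $1$ and $2$, to $\mathcal W$. This gives $m''\in[m/2+2,m]$ exchangeable points. Let $\Gamma_b$ be their Gram matrix under $\Phi_b$, with $\Gamma_{b_L+1}=0$. Put
$$H_b=I-(I+\Gamma_b)^{-1},\qquad G=H_b-H_{b+1}.$$

The matrix $\Gamma_b-\Gamma_{b+1}$ is the sum of the weighted Gram matrices of the $\phi_j$ with $b_j=b$. It is positive semidefinite. Because the spans are nested, its rank is at most the largest $D_j$ among these $j$, hence at most $2^b$. Since
$$G=(I+\Gamma_{b+1})^{-1}-(I+\Gamma_b)^{-1}=(I+\Gamma_{b+1})^{-1}(\Gamma_b-\Gamma_{b+1})(I+\Gamma_b)^{-1},$$
we have $0\preceq G\preceq I$ and $\operatorname{rank}G\le2^b$. Therefore $\|G\|_F^2\le2^b$.

Let $V_b=(c_b(W_i,W_l))_{i,l\in\{1,2\}}$. By Woodbury's identity, $I+V_b$ is the Schur complement of the $\mathcal W$ block in $I+\Gamma_b$. Hence $(I+V_b)^{-1}$ is the leading $2\times2$ block of $I-H_b$. Call its determinant $\gamma_b$. Since $\|\Phi_b\|\le1$, we have $V_b\succeq0$ and $\operatorname{tr}V_b\le2$, so $\gamma_b\in[1/4,1]$. Inverting the block gives
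$$c_b(W_1,W_2)=(H_b)_{12}/\gamma_b .$$

All entries of $H_b$ and $I-H_b$ lie in $[-1,1]$. Thus $|\gamma_b-\gamma_{b+1}|\le G_{11}+G_{22}+2|G_{12}|$, and
$$|q_b(W_1,W_2)|\le36|G_{12}|+16\,|(H_{b+1})_{12}|\,(G_{11}+G_{22}).$$
By exchangeability, the second moment of the right side is unchanged if $(1,2)$ is replaced by any ordered pair of distinct indices. The rows of $H_{b+1}$ have norm at most one, so
$$\sum_{i,l}G_{il}^2\le2^b,\qquad\sum_{i,l}(H_{b+1})_{il}^2G_{ii}^2\le\sum_iG_{ii}^2\le2^b .$$
Averaging over the $m''(m''-1)\ge m^2/4$ pairs proves the lemma. ∎

**The thresholds.** Summing geometric series and using $2^{b_j}\le2D_j$ gives
$$\sum_{b\le b_j}\sqrt{\tau_b}\le C\Big(\frac{C_0\sqrt{D_j}}{n\lambda_j}\Big)^{1/2}\quad\text{for each }j, \tag{4}$$
$$\sum_b\frac{2^{b/2}}{n\tau_b}\le\frac1{C_0}\sum_j\lambda_j\sum_{b\le b_j}2^{(b-b_j)/4}\le\frac C{C_0}. \tag{5}$$

**Fluctuations.** Condition on $\mathcal W$. Let $\mathcal Q$ be the integral operator of $q_b$ on $L^2(P)$, applied coordinatewise. It is positive semidefinite with norm at most $\|q_b\|$, and $\langle r,\mathcal Qr\rangle_P=\mu_b$.

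The first Hoeffding projection of the kernel of $\widehat\mu_b$ is $U^\top(\mathcal Qr)(W)$. Its second moment is at most $2\|\mathcal Qr\|_P^2\le2\|q_b\|\mu_b$. The kernel itself has second moment at most $4\|q_b\|^2$. The variance formula for U-statistics gives
$$\operatorname{Var}(\widehat\mu_b\mid\mathcal W)\le C\Big(\frac{\|q_b\|\mu_b}n+\frac{\|q_b\|^2}{n^2}\Big).$$

Put $t_b=\tau_b/m$ and $x=\|q_b\|/(nt_b)$. Call $b$ *misleading* if either

- $\mu_b=0$ and $\widehat\mu_b>t_b$, or
- $\mu_b>2t_b$ and $\widehat\mu_b\le t_b$.

By Chebyshev's inequality, this has conditional probability at most $\min\{1,C(x+x^2)\}\le C'x$. By Lemma 1, $\mathbb Ex\le C2^{b/2}/(n\tau_b)$. By (5), we can fix $C_0$ so that some $b$ is misleading with probability at most $1/8$.

If $\|r\|_P=0$, then every $\mu_b$ is zero, which proves the claim under the null.

**Power.** Suppose $\rho=\|r\|_P\ge\varepsilon$ and (1) holds. Let $\theta$ stack the matrices $\Theta_j/\sqrt{\lambda_j}$, and put $g=\theta^\top\Phi$. Then
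$$\langle\theta,\nu\rangle_F=\langle g,r\rangle_P\ge\rho^2/2,\qquad\|g\|_P\le3\rho/2 .$$
By Markov's inequality, $\sum_{i\in\mathcal J}\|g(W_i)\|^2\le18m\rho^2$ with probability at least $7/8$. We work on this event.

For a matrix $\zeta$ with columns in $E_b$,
$$\langle\zeta,A\theta\rangle_F=\langle\zeta,\theta\rangle_F+\sum_{i\in\mathcal J}\langle\zeta^\top\Phi(W_i),g(W_i)\rangle .$$
The first term involves only the blocks of $\theta$ with $b_j\ge b$. Apply Cauchy–Schwarz and take the supremum over $\langle\zeta,A\zeta\rangle_F\le1$. This gives
$$\|\Pi_bA^{1/2}\theta\|_F^2\le18m\rho^2+\sum_{j:\,b_j\ge b}B_j/\lambda_j. \tag{6}$$
The projections $\Pi_b-\Pi_{b+1}$ sum to $I$. So by (3),
$$\rho^2/2\le\langle A^{1/2}\theta,A^{-1/2}\nu\rangle_F\le\sum_b\|\Pi_bA^{1/2}\theta\|_F\sqrt{\mu_b}.$$

Suppose that $\mu_b\le2\tau_b/m$ for all $b$. Using (6), then (4) with $\lambda_L\ge1/2$ and $\lambda_j\ge f_j^{1/4}/(2F)$, we obtain
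$$\frac{\rho^2}2\le6\rho\sum_b\sqrt{\tau_b}+\sum_j\sqrt{\frac{2B_j}{m\lambda_j}}\sum_{b\le b_j}\sqrt{\tau_b}\le C\Big(\frac{\rho M_L^{1/4}}{\sqrt n}+\frac{F^2}{\sqrt{nm}}\Big).$$
For a large enough constant in (2), the right side is at most $\rho^2/4$, a contradiction. So some $\mu_b$ exceeds $2t_b$. The test then rejects unless that $b$ is misleading. The total failure probability is at most $1/4$. ∎

## 2 A lower bound from decoy sites

Let $z_0,\dots,z_M$, with $M\ge1$, be predictions with distinct reports. Suppose that each $z_i$ with $i\ge1$ has a selected coordinate $k$ with $[z_i]_k\in[\kappa,1-\kappa]$. Put
$$v_i=\frac{e_k-z_i}{1-[z_i]_k}.$$
The entries of $v_i$ sum to zero and lie in $[-1,1]$. Also $[v_i]_k=1$, and $|[v_i]_l|\le[z_i]_l/\kappa$ for all $l$.

Fix $0<\delta\le\kappa$. A *site law* is a law supported on $z_0,\dots,z_M$ in which the label has distribution $z_0$ at $z_0$, and distribution $z_i+t_i\delta v_i$ at $z_i$, for some $t\in\{-1,0,1\}^M$.

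**Proposition 2.** *Suppose that every site law satisfies Assumption 3.1 and that $\varepsilon\le\delta/3$. There is $c>0$, depending only on $\kappa$, such that no test detects $\varepsilon$ if $n\le m$ and*
$$n\le c\Big(\frac{\sqrt M}{\varepsilon^2}+\frac{\delta^2M\sqrt{M\wedge m}}{m\varepsilon^4}\Big). \tag{7}$$

*Proof.* **The priors.** Put
$$\pi=\frac{6\varepsilon^2}{M\delta^2}\le\frac1M,\qquad\eta=\frac{M\wedge m}{100M}.$$
Give site $0$ weight one. Independently make each other site a *decoy* with probability $\eta$. Decoys have weight $1/m$, and the remaining sites have weight $\pi$. The law of $Z$ is proportional to the weights.

Under the null prior, $t=0$. Under the alternative prior, $t_i=0$ at decoys, and the other $t_i$ are independent uniform signs.

By Markov's inequality, there are at most $(M\wedge m)/2$ decoys with probability at least $0.98$. On this event the total weight is at most $3$, so the alternative has $\|r\|_P^2\ge(M/2)\pi\delta^2/3=\varepsilon^2$.

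**Poissonization.** Let a site of weight $\omega$ independently produce $\mathrm{Poisson}(10m\omega)$ unlabeled and $\mathrm{Poisson}(10n\omega)$ labeled observations. The total weight is at least one. By a Chernoff bound, the two totals are at least $m$ and $n$ with probability at least $0.98$. Given the totals, the observations in random order are i.i.d. from the site law.

A test that detects $\varepsilon$ would therefore distinguish the two Poisson mixtures with error probabilities summing to at most $0.56$. Their total variation distance would be at least $0.44$. We show that it is smaller.

**One site.** The sites are independent under both mixtures. Fix $i\ge1$, with unlabeled and labeled counts $k_0,k_1$. The counts have the same law under both mixtures. Let $p(k_0,k_1)$ be the probability, given the counts, that the site is not a decoy.

The likelihood ratio at the site is $1+p\,(\mathcal L-1)$, where
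$$\mathcal L=\frac12\prod_{l\le k_1}(1+\delta\xi_l)+\frac12\prod_{l\le k_1}(1-\delta\xi_l),\qquad\xi_l=\frac{[v_i]_{y_l}}{[z_i]_{y_l}},$$
and $y_l$ are the observed classes. Under the null, the $\xi_l$ are independent and centered, and $x:=\delta^2\mathbb E\xi_l^2\le\delta^2/\kappa^2$. Hence
$$\mathbb E[(\mathcal L-1)^2\mid k_0,k_1]=\tfrac12(1+x)^{k_1}+\tfrac12(1-x)^{k_1}-1 .$$
This vanishes for $k_1\le1$. Its mean at a non-decoy site is $\cosh(10n\pi x)-1$. The chi-square divergence at the site therefore satisfies
$$\chi_i^2\le\bar p\,\big(\cosh(10n\pi x)-1\big),\qquad\bar p=\sup_{k_0\ge0,\,k_1\ge2}p(k_0,k_1).$$

Comparing the Poisson probabilities of the two types of site gives $p\le e^{20}(m\pi)^{k_0+k_1}/\eta$. Consequently
$$\bar p\le e^{20}\min\{1,(m\pi)^2/\eta\},$$
where the case $m\pi>1$ is trivial.

**All sites.** Put $y=n\pi\delta^2=6n\varepsilon^2/M$. Substitution and (7) give
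$$My^2\min\Big\{1,\frac{(m\pi)^2}\eta\Big\}\le C\min\Big\{\frac{n^2\varepsilon^4}M,\ \frac{n^2m^2\varepsilon^8}{M^2\delta^4(M\wedge m)}\Big\}\le4Cc^2 .$$
Also $y\le1$. This is immediate if $m\pi\le1$. Otherwise it follows from the last display when $c$ is small.

Thus $\cosh(10n\pi x)-1\le C_\kappa y^2$, and $\sum_i\chi_i^2\le C'_\kappa c^2$. The divergence between the mixtures is $\prod_i(1+\chi_i^2)-1$, which is at most $0.1$ for small $c$. Their total variation distance is then below $0.16$, a contradiction. ∎

## 3 Proofs of Theorem 1 and its corollaries

Constants may now depend on $J,\kappa,s,R$. Put $f(\delta)=\delta^2M(\delta)\sqrt{M(\delta)\wedge m}$. Both $M(\delta)$ and $f(\delta)$ change by at most a constant factor when $\delta$ does.

**Upper bound.** For each $S$, split $[0,1]^{d_S}$ into dyadic cubes of side $2^{-j}$. On a cube with lower corner $x_0$, take the monomials $(2^j(x-x_0))^\alpha$ with $|\alpha|\le\ell$, divided by the square root of their number. Extend them by zero to all other reports. Let $\phi_j$ list these functions over all $S$ and all cubes. Then $\|\phi_j\|\le1$, the spans are nested, and $M_j\asymp M(2^{-js})$.

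Let $r_j$ be the degree-$\ell$ Taylor polynomial of $r$ at the corner of each cube, and put $r_{-1}=0$. For each $S$, at most $J$ coordinates of $r$ are nonzero. Taylor's theorem therefore gives $\|r-r_j\|\le C2^{-js}$ everywhere.

On each cube of level $j$, the difference $r_j-r_{j-1}$ is a polynomial bounded by $C2^{-js}$. By equivalence of norms on polynomials, its rescaled coefficients are $O(2^{-js})$. So (1) holds with $B_j=CM_j2^{-2js}$ and a suitable $L$ with $2^{-Ls}\asymp\varepsilon$.

We have $M_L\asymp M(\varepsilon)$ and $f_j\asymp f(2^{-js})$. In all cases,
$$F^4\le(L+1)^4\max_jf_j\lesssim\log^4(1/\varepsilon)\sup_{\varepsilon\le\delta\le1}f(\delta).$$

To remove the logarithm, note that $M(\delta)\asymp\max_dN_d\delta^{-d/s}$, with the maximum over dominant $d$. So $f_j$ is comparable to the maximum over dominant $d$ of
$$\min\big\{N_d^{3/2}\,2^{j(3d/2-2s)},\ N_d\sqrt m\,2^{j(d-2s)}\big\}.$$
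If $d/s\notin\{4/3,2\}$, this sequence consists of at most two geometric pieces, neither of ratio one. The sum of its fourth roots is then at most a constant times the largest of them. Hence $F^4\lesssim\Lambda\sup f$, and Proposition 1 proves part 1.

**Lower bound.** Let $c_1\le\kappa$ be a small constant, and take $\varepsilon_0\le c_1/3$. Given $\delta\in[\varepsilon,1]$, put
$$\tilde\delta=\max\{\delta,3\varepsilon/c_1\}\le1 .$$
Then $\tilde\delta\asymp\delta$. Choose $d$ maximizing $N_d\tilde\delta^{-d/s}$. We apply Proposition 2 with amplitude $c_1\tilde\delta\ge3\varepsilon$.

Suppose first that $d\ge1$, and let $k=\lfloor\tilde\delta^{-1/s}\rfloor$. Divide each of the $N_d$ cubes from Definition 1 into $(2k)^d$ equal subcubes. Choose a prediction whose report is the center of each subcube, and call one of these predictions $z_0$. Then $M=N_d(2k)^d-1\asymp M(\delta)$.

The residual of any site law is interpolated by rescaled copies of a fixed smooth bump, supported in the interiors of the subcubes. In each coordinate their heights are at most $c_1\tilde\delta\le c_1k^{-s}$, and their widths are $\kappa/(2k)$. So Assumption 3.1 holds for small $c_1$.

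Suppose next that $d=0$. Use one site for each of the $N_0$ sets. Take for $z_0$ a prediction that selects none of these sets. One exists, because finitely many hyperplanes $\{[z]_l=\text{const}\}$ cannot cover the simplex. Assumption 3.1 holds once $c_1\le R$.

In both cases, no test detects $\varepsilon$ if
$$n\le c\big(\sqrt{M(\delta)}/\varepsilon^2+f(\delta)/(m\varepsilon^4)\big).$$
Taking $\delta=\varepsilon$, or $\delta$ maximizing $f$, proves part 2. ∎

**Proof of Corollaries 1 and 2.** First let $M(\delta)=N\delta^{-\beta}$ and $m=n$. The inequality $n\ge f(\delta)/(n\varepsilon^4)$ is equivalent to $n\ge\min\{h_1(\delta),h_2(\delta)\}$, where
$$h_1(\delta)=N^{3/4}\delta^{1-3\beta/4}\varepsilon^{-2},\qquad h_2(\delta)=N^{2/3}\delta^{(4-2\beta)/3}\varepsilon^{-8/3}.$$
Multiplying $f$ by a factor $t$ multiplies these by $t^{1/2}$ and $t^{2/3}$. Theorem 1 therefore gives
$$n^*(\varepsilon)\asymp\Psi_1+\sup_{\varepsilon\le\delta\le1}\min\{h_1,h_2\},$$
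with at most a factor $\Lambda$ on the last term in the upper bound.

If $\beta\le4/3$, both functions are nondecreasing, and $\delta=1$ gives the first row of the table.

For $\beta>4/3$, note that $h_2\le h_1$ exactly when $\delta\le\delta_*=(N\varepsilon^8)^{1/(4+\beta)}$. Suppose that $\delta_*\ge\varepsilon$.

- If $\beta\le2$, then $h_1$ decreases and $h_2$ is nondecreasing. The supremum is $h_2(\delta_*\wedge1)$, which is the second row.
- If $\beta\ge2$, both are nonincreasing. The supremum is $h_2(\varepsilon)$, which is the third row.

If instead $\delta_*<\varepsilon$, then $u=M(\varepsilon)\varepsilon^4<1$, and the supremum is at most $h_1(\varepsilon)=u^{1/4}\Psi_1$. The table entry is at most $h_2(\delta_*)=u^{(4-\beta)/(8+2\beta)}\Psi_1$ for $\beta\le2$. It equals $h_2(\varepsilon)=u^{1/6}\Psi_1$ for $\beta\ge2$. All these terms are absorbed by $\Psi_1$.

This proves the formula $\mathfrak n(N,\beta)$. The expressions are monotone in $M(\delta)$, so with several dominant dimensions we take their maximum.

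For $T_a$, the dominant dimension is $J$ if $1/a\notin\mathbb N$. Otherwise the dominant dimensions are $0$ and $J-1$. Since $\binom Kd\asymp K^d$, Corollary 1 follows.

For Corollary 2, take $N=1$ and $\beta=d/s$. If $\beta\le2$, both $h(1,\beta)$ and $\varepsilon^{-(4+2\beta)/3}$ are smaller than $\varepsilon^{-2-\beta/2}$ by a positive power of $\varepsilon$. This absorbs $\Lambda$. If $\beta>2$, then $\Lambda=1$ and the third row applies. ∎

## 4 Proof of Theorem 2

Constants may now also depend on $\varepsilon$. Then $\Lambda$ is a constant and $M(\delta)\asymp N$ on $[\varepsilon,1]$. Hence $\Psi_1+\Psi_2\asymp\sqrt N+N/\sqrt m$, and Theorem 1 gives the first two rows. It remains to treat chosen labels.

**Upper bound.** Partition the reports into $M\le CN$ fixed cells, on each of which every admissible $r$ varies by at most $\varepsilon/2$. Let cell $i$ have probability $\pi_i$ and mean residual $\bar r_i$. Under the alternative, $\sum_i\pi_i\|\bar r_i\|^2\ge\varepsilon^2/4$. Since $\|\bar r_i\|^2\le2$, the cells with $\pi_i\ge\varepsilon^2/(16M)$ contribute at least $\varepsilon^2/8$.

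Let $k=\lfloor n/2\rfloor$. Let $X_i$ and $X_i'$ count the points in cell $i$ among the first $k$ and the last $m-k$ predictions. In each cell, form $X_i\wedge X_i'$ disjoint pairs across the two groups, in index order. Request their labels, of which there are at most $n$. Let $T$ be the sum of $U^\top U'$ over the pairs.

Given all cell memberships, $T$ has variance at most $4k$ and mean
$$\Sigma=\sum_i(X_i\wedge X_i')\|\bar r_i\|^2 .$$
Deleting one point changes $\Sigma$ by at most $2$, and at most $2k$ deletions change it at all. The Efron–Stein inequality gives $\operatorname{Var}\Sigma\le8k$. Hence $\operatorname{Var}T\le12k$.

We claim that $\mathbb E(X_i\wedge X_i')\ge ck\pi_i\min\{1,m\pi_i\}$. If $k\pi_i\le8$, bound the left side below by $\mathbb P(X_i\ge1)\,\mathbb P(X_i'\ge1)$. If $k\pi_i>8$, Chebyshev's inequality shows that each count is at least $k\pi_i/2$ with probability at least $1/2$, independently. This proves the claim.

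So $\mathbb ET\ge ck\min\{1,m/N\}$ under the alternative, while $\mathbb ET=0$ under the null. If $n\ge C(1+(N/m)^2)$, the first mean exceeds $14\sqrt k$. Rejecting when $T>7\sqrt k$ then has both error probabilities at most $12/49<1/4$.

**Lower bound.** We may assume $m\le c_2N$ for a small constant $c_2$, since otherwise $cQ<1$ for small $c$. Use the sites from the proof of Theorem 1 with $\tilde\delta=1$, so that $M\asymp N$ and $m\le M/2$. Use the priors of Proposition 2.

Let a site of weight $\omega$ produce $\mathrm{Poisson}(10m\omega)$ predictions with hidden labels, and reveal all counts. As before, a successful test would force the two transcript laws to have total variation distance at least $0.44$.

The counts have the same law under both mixtures. Given the transcript so far, a label requested at site $i\ge1$ has law $z_i$ under the null. Under the alternative it has law $z_i+\bar t\,\delta v_i$, where $\bar t$ is the posterior mean of $t_i$. The posterior factors over sites, since the query rule depends only on the transcript.

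At the first request from a site, $\bar t=0$ by symmetry. At any later request, the site holds $k\ge2$ predictions. Each label already seen there has likelihood ratio at most $1+\delta/\kappa\le2$. Since $2m\pi\le1$,
$$|\bar t|\le e^{10}(2m\pi)^k/\eta\le Cm/N\le1/2 ,$$
where the last inequality holds for small $c_2$.

Each request therefore contributes Kullback–Leibler divergence at most
$$\sum_{l:\,[z_i]_l>0}\frac{(\bar t\delta[v_i]_l)^2}{[z_i]_l+\bar t\delta[v_i]_l}\le2\bar t^{\,2}.$$
Requests at site $0$ contribute nothing. By the chain rule, the total divergence is at most $Cn(m/N)^2$. If $n\le c(1+(N/m)^2)$ with $c$ small, Pinsker's inequality puts the total variation distance below $0.44$, a contradiction. ∎
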